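# A Short Convergence Proof for Boosting on Different Subsets of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm 2-BOOST of Janodet, Sebban and Suchier trains two weak learners on a common distribution and optimizes their coefficients jointly. Its main guarantee is that the empirical error after $T$ rounds is below $\exp(-T\Gamma_0^2/2)$, where $\Gamma_0$ is the edge ensured by the better learner. We prove this theorem by evaluating the objective of every round at the same fixed point. No minimization problem has to be solved, even in one variable. The proof is self-contained and applies to any number of learners.

**Keywords:** Boosting, heterogeneous features, empirical error, convergence proofs.

## 1. Introduction

Boosting builds an accurate classifier from hypotheses that are only slightly better than chance. Its best-known representative, ADABOOST [3], calls one weak learner on a sequence of reweighted samples. However, when an example consists of, say, a text and a vector of measurements, it is natural to give each part to a specialized learner.

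For this purpose, Janodet, Sebban and Suchier introduced 2-BOOST [5]. Their main result [5, Theorem 3.2] states that its empirical error decreases exponentially. To prove it, they minimize a normalization factor $Z_t$ in two variables and rewrite the minimum in terms of two edges and a correlation coefficient. They then maximize the result over the correlation, in a calculation whose details are omitted. This approach is hard to extend, and the case of more than two learners is left open in [5]. The exact minimization for three classifiers was recently studied by Brossier and Lafitte [1].

Classical tools offer shorter routes. It is known that optimizing additional coefficients preserves the iteration bounds of boosting; see Warmuth, Liao and Rätsch [11], who build on the entropy projections of Kivinen and Warmuth [6]. In the present setting, one can set one coefficient to zero and repeat the analysis of ADABOOST by Schapire and Singer [9]. This is the simplest argument that we can assemble from the literature, and we take it as our point of comparison. It still goes through the exact solution of a line search at each round.

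In this paper, we remove the line search too. We compare the coefficients of the algorithm with one fixed choice: $\Gamma_0$ for the better learner and $0$ for the other. The theorem then reduces to the inequality $\cosh u-u\sinh u\le 1-u^2/2$, which takes one differentiation.

The underlying ideas are not ours. The bound by a product of normalization factors comes from [3, 9]. Constant steps tuned to the guaranteed edge appear in Freund and Schapire [2]. Comparison with a trial step is standard for descent methods, and Telgarsky [10] analyzes boosting with inexact line searches. The hyperbolic form of the one-step loss is used by Rudin, Schapire and Daubechies [7, Section 4]. Our contribution is the short proof obtained by combining them. It relies on no cited result.

Section 2 recalls the algorithm. Section 3 proves the theorem and compares the proof with the other routes. Section 4 treats the margin error, and we conclude in Section 5. The Appendix deals with $k$ learners.

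## 2. The Algorithm 2-BOOST

Consider a sample $\mathrm{LS}=\{(x_1,y_1),\dots,(x_m,y_m)\}$ with labels in $\{-1,+1\}$. Two learners $\mathrm{WL}_1$ and $\mathrm{WL}_2$, each reading its own subset of features, return hypotheses with values in $\{-1,+1\}$.

**Algorithm 1** (2-BOOST [5]).

1. Set $w_1(x_i)=1/m$ for all $i$.
2. For $t=1,\dots,T$:
   - get $h_{jt}=\mathrm{WL}_j(\mathrm{LS},\mathbf w_t)$ for $j=1,2$;
   - choose $(c_{1t},c_{2t})\in\mathbb R^2$ minimizing
   $$Z_t(u_1,u_2)=\sum_{i=1}^m w_t(x_i)\,e^{-u_1y_ih_{1t}(x_i)-u_2y_ih_{2t}(x_i)},$$
   and write $Z_t=Z_t(c_{1t},c_{2t})$;
   - set $w_{t+1}(x_i)=w_t(x_i)\,e^{-c_{1t}y_ih_{1t}(x_i)-c_{2t}y_ih_{2t}(x_i)}/Z_t$ for all $i$.
3. Return $H_T=\operatorname{sign}(F_T)$, where $F_T=\sum_{t=1}^T(c_{1t}h_{1t}+c_{2t}h_{2t})$.

As in [5], the statements concern a run that completes $T\ge1$ rounds, so the minimizers exist. Rounds without a minimizer are discussed in Section 3.3.

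The *empirical error* $\varepsilon(H_T,\mathrm{LS})$ is the fraction of indices $i$ with $H_T(x_i)\ne y_i$. The *edge* of $h_{jt}$ is
$$\gamma_{jt}=\sum_{i=1}^m w_t(x_i)\,y_ih_{jt}(x_i).$$

**Definition 2.1.** The *weak learning assumption* holds if there are constants $\Gamma_1,\Gamma_2>0$ such that, for $j=1,2$ and every distribution $\mathbf d$ on LS, the hypothesis $h=\mathrm{WL}_j(\mathrm{LS},\mathbf d)$ satisfies $\sum_i d(x_i)y_ih(x_i)\ge\Gamma_j$. We put $\Gamma_0=\max(\Gamma_1,\Gamma_2)$, so that $0<\Gamma_0\le1$.

## 3. Theoretical Results on the Empirical Error

### 3.1. Convergence of the Empirical Error

We begin with the classical reduction to the normalization factors.

**Lemma 3.1.** $\varepsilon(H_T,\mathrm{LS})\le Z_1\cdots Z_T$.

**Proof:**
A misclassified example has $y_iF_T(x_i)\le0$. Since the final weights sum to one, the update rule gives
$$Z_1\cdots Z_T=\frac1m\sum_{i=1}^m e^{-y_iF_T(x_i)}\ \ge\ \varepsilon(H_T,\mathrm{LS}).\tag{1}$$
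□

We now bound each factor by a single evaluation.

**Lemma 3.2.** Under the weak learning assumption, $Z_t\le1-\Gamma_0^2/2$ for every $t$.

**Proof:**
By symmetry, suppose that $\Gamma_0=\Gamma_1$, so that $\gamma_{1t}\ge\Gamma_0$. For $z=\pm1$ we have $e^{-uz}=\cosh u-z\sinh u$. Averaging over $z=y_ih_{1t}(x_i)$ with the weights $\mathbf w_t$ gives
$$Z_t(u,0)=\cosh u-\gamma_{1t}\sinh u.\tag{2}$$
As $Z_t$ is the minimum and $\cosh\ge1$,
$$Z_t\le Z_t(\Gamma_0,0)\le\cosh\Gamma_0-\Gamma_0\sinh\Gamma_0=1-\int_0^{\Gamma_0}u\cosh u\,du\le1-\frac{\Gamma_0^2}{2}.\tag{3}$$
□

Since $1-z<e^{-z}$ for $z>0$, the two lemmas yield [5, Theorem 3.2], with its constant and its strict inequality:

**Theorem 3.1.** Under the weak learning assumption, 2-BOOST satisfies
$$\varepsilon(H_T,\mathrm{LS})\le\left(1-\Gamma_0^2/2\right)^T<\exp\left(-T\Gamma_0^2/2\right).$$
In particular, the empirical error tends to $0$ as $T\to\infty$.

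### 3.2. Discussion on the Other Proofs

The proof is now complete, and we can compare it with the alternatives. All of them share Lemma 3.1 and differ in how they bound $Z_t$.

The proof in [5] uses the convexity of $Z_t(\cdot,\cdot)$, a partition of the sample into four cells, the stationarity equations, a change of parameters, and a maximization over the correlation in two cases. None of these steps remains.

The reduction to ADABOOST is much closer to our proof. It sets aside the case $\gamma_{1t}=1$, where the optimal step is infinite. It then finds the step $\frac12\ln\frac{1+\gamma_{1t}}{1-\gamma_{1t}}$, substitutes it, and simplifies the result to $\sqrt{1-\gamma_{1t}^2}$, before applying the weak learning assumption. In (3), the step is the constant of the assumption itself. Thus there is no step to compute, no logarithm or square root, and no exceptional case. That route being already short, the saving over it is much smaller than the saving over [5].

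One could also bound $Z_t(\Gamma_0,0)$ by Hoeffding's lemma [4], or view the update as an entropy projection [6] and apply Pinsker's inequality. In both cases the estimate is delegated to an inequality that needs its own proof. In (3), that work is done by the identity $(\cosh u-u\sinh u)'=-u\cosh u$.

### 3.3. Complements

The following remarks are not needed for Theorem 3.1. The first three recover the other results of [5] on the empirical error.

*Comparison with ADABOOST.* The bound $\exp(-T\Gamma_0^2/2)$ is the smaller of the two usual bounds $\exp(-T\Gamma_j^2/2)$ for separate runs of ADABOOST. This is the comparison made in [5, Theorem 3.3].

*The bound in terms of the observed edges.* By (2) and symmetry, $Z_t\le\cosh u-\gamma_{jt}\sinh u$ for all real $u$ and $j=1,2$. Since $Z_t>0$, this forces $|\gamma_{jt}|<1$. The ADABOOST step $\tanh u=\gamma_{jt}$ then gives $Z_t\le\sqrt{1-\gamma_{jt}^2}$ for both $j$, which is the intermediate estimate [5, Equation (20)].

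*The optimal coefficients.* Let $W_t(\pm\pm)$ be the total weight of the examples on which $(y_ih_{1t}(x_i),y_ih_{2t}(x_i))$ has the indicated signs. With $s=u_1+u_2$ and $r=u_1-u_2$,
$$Z_t(u_1,u_2)=\big[W_t(++)e^{-s}+W_t(--)e^{s}\big]+\big[W_t(+-)e^{-r}+W_t(-+)e^{r}\big].$$
Suppose, as in [5], that the four weights are positive. The two terms of each bracket have a constant product, so their sum is least when they are equal. Hence the minimizer exists and is given by
$$e^{2s}=\frac{W_t(++)}{W_t(--)},\qquad e^{2r}=\frac{W_t(+-)}{W_t(-+)}.$$
The minimum is $2\sqrt{W_t(++)W_t(--)}+2\sqrt{W_t(+-)W_t(-+)}$. These are the formulas of [5, Theorem 3.1].

*Degenerate rounds.* When one of the four weights vanishes, a minimizer may fail to exist, and the algorithm of [5] stops. It can instead continue, giving the hypothesis with the larger edge $\gamma$ the coefficient $\gamma$ and the other one the coefficient $0$. The calculation in (3), with $\gamma$ in place of $\Gamma_0$, bounds the resulting normalization factor by $1-\gamma^2/2\le1-\Gamma_0^2/2$. So Theorem 3.1 holds for this variant for every $T$.

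## 4. Convergence of the Margin Error

The analysis of generalization in [5] rests on the *empirical margin error* $\varepsilon^\theta(f_T,\mathrm{LS})$. This is the fraction of examples with $y_if_T(x_i)\le\theta$, where $f_T=F_T/C_T$ and $C_T=\sum_t(c_{1t}+c_{2t})$. For completeness, we derive its convergence [5, Theorem 4.1] from (1) and (2), following the method of Schapire, Freund, Bartlett and Lee [8]. The independence hypothesis is written informally in [5], as a correlation $\rho_t\simeq0$. We read it as exact independence, which is the case computed there.

**Theorem 4.1.** Let $\theta>0$. Suppose that at every round the signs $y_ih_{1t}(x_i)$ and $y_ih_{2t}(x_i)$ are independent when $i$ is drawn from $\mathbf w_t$, and that $\gamma_{1t},\gamma_{2t}>2\theta$. Then $\varepsilon^\theta(f_T,\mathrm{LS})\le e^{-2\eta T}$, where $\eta>0$ depends only on $\theta$.

**Proof:**
By Section 3.3, $2\theta<\gamma_{jt}<1$. Define $a>0$ by $\tanh a=2\theta$. Independence and (2) give
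$$Z_t(u_1,u_2)=\prod_{j=1}^2(\cosh u_j-\gamma_{jt}\sinh u_j).$$
Each factor is positive and has its unique minimum where $\tanh u_j=\gamma_{jt}$. Hence $c_{jt}>a$ and $Z_t=\prod_j 1/\cosh c_{jt}$.

Put $g(c)=\ln\cosh c-\theta c$ and $\eta=g(a)$. Since $\tanh$ is strictly concave on $[0,a]$,
$$\ln\cosh a=\int_0^a\tanh u\,du>\frac a2\tanh a=\theta a,$$
so $\eta>0$. Moreover $g'=\tanh-\theta>0$ on $[a,\infty)$, so $g(c_{jt})\ge\eta$.

Finally, $C_T>0$, so $y_if_T(x_i)\le\theta$ implies $e^{\theta C_T-y_iF_T(x_i)}\ge1$. The equality in (1) then yields
$$\varepsilon^\theta(f_T,\mathrm{LS})\le e^{\theta C_T}\prod_{t=1}^TZ_t=\exp\Big(-\sum_{t,j}g(c_{jt})\Big)\le e^{-2\eta T}.$$
□

## 5. Conclusion

The exponential convergence of 2-BOOST follows from one fact: at each round, its coefficients do at least as well as a constant step on the better learner. Neither their values nor the correlation between the hypotheses is needed. The margin error is different, because it depends on the size of the coefficients, and we make no claim about it without independence.

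## Appendix: From Two to $k$ Weak Learners

The algorithm $k$-BOOST [5, Appendix] calls $k$ learners at each round and minimizes
$$Z_t(u_1,\dots,u_k)=\sum_{i=1}^m w_t(x_i)\exp\Big(-\sum_{j=1}^k u_jy_ih_{jt}(x_i)\Big).$$
The update and the final vote use all $k$ hypotheses. The inequality $Z_t<1$ is expected in [5] but not proved there.

**Theorem A.1.** Suppose that $k$-BOOST completes $T\ge1$ rounds, and that at each round at least one hypothesis has edge at least $\Gamma_0>0$. Then
$$\varepsilon(H_T,\mathrm{LS})\le(1-\Gamma_0^2/2)^T<\exp(-T\Gamma_0^2/2).$$

**Proof:**
Equation (1) is unchanged. In (3), evaluate $Z_t$ at the vector that gives this hypothesis the coefficient $\Gamma_0$ and all the others the coefficient $0$. □

Likewise, if at each round the $k$ signs $y_ih_{jt}(x_i)$ are mutually independent and all edges exceed $2\theta$, the proof of Theorem 4.1 applies with $k$ factors and gives $\varepsilon^\theta(f_T,\mathrm{LS})\le e^{-k\eta T}$.
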